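# Three Regimes in the Minimax Regret of Multi-Agent Tracking with Noisy Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ agents with diameter $D$ tracks a target for $T$ rounds. The target follows known non-expansive linear dynamics, up to an adversarial disturbance of total size at most $C$, where $1\le C\le T/D$ is known. It minimizes an average of convex, Lipschitz local losses, which an adversary chooses after seeing the current estimates. Each agent observes one local subgradient per round, with independent sub-Gaussian noise of level $\sigma\le1$. In any fixed dimension, we give an algorithm whose dynamic regret is, with high probability and up to a logarithmic factor, at most
$$DC+\sqrt D\,\Big(\frac{\sigma T}{\sqrt n}\Big)^{1/3}C^{2/3}+\sigma\sqrt{\frac{TC}{n}} .$$
We prove a lower bound that matches up to logarithmic factors. It holds for orthogonal dynamics on a Euclidean ball of dimension $d\ge3$, on networks that include paths, cycles, grids, expanders and complete graphs. The outer terms are the costs of communication delay and of gradient noise. The middle term shows that these costs interact: it can exceed their sum by a power of $T$, even for one agent. The bounds also match in $d$ when $\sigma\le1/\sqrt d$.

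## I. Introduction

A sensor network that follows a moving target faces three difficulties. The target departs from its nominal dynamics, measurements are noisy, and information takes time to cross the network. For linear observations and Gaussian disturbances, Kalman filtering describes how these combine. Shahrampour and Jadbabaie [1], [2] proposed a model that needs neither assumption. The disturbance is adversarial, the target minimizes a time-varying convex loss, and the observations are noisy local gradients. With the best constant step size, their decentralized mirror descent has dynamic regret of order $n^{1/4}\sqrt{TC/(1-\sigma_2(W))}$, where $1-\sigma_2(W)$ is the spectral gap of the communication matrix.

This guarantee does not improve when sensors become more accurate or more numerous. It therefore leaves a basic design question open: what is the best achievable performance for a given disturbance, noise level and network?

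There is a natural guess. News of a disturbance reaches distant agents $D$ rounds late, which costs $DC$. Averaging $n$ observations leaves noise $\sigma/\sqrt n$, which costs $\sigma\sqrt{TC/n}$. One might expect the optimal regret to be the sum of the two.

We show that this guess is false, and we determine the correct rate up to logarithmic factors, in Euclidean geometry and against adaptive losses. The rate has a third term, which dominates over a polynomially wide range of noise levels. The result has two parts.

*(i)* For orthogonal dynamics on a ball of dimension at least three, and networks in which many agents are about a diameter apart, every algorithm pays the third term. The adversary makes the agents follow a fictitious target that travels much farther than the real one, and it conceals the difference in the gradient noise.

*(ii)* For any non-expansive dynamics and any connected network, an algorithm that knows $T$, $C$ and $\sigma$ attains the rate. It uses one subgradient per agent and one vector per link and direction in each round. It needs no smoothness or curvature.

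**Related Literature on Dynamic Regret:** Bounds of order $\sqrt{TC}$ go back to Zinkevich [3], and to Hall and Willett [4] for known dynamics. Wan et al. [5] found the nearly optimal dependence of decentralized static regret on the spectral gap. Wan [6] obtained the dynamic counterpart for identity dynamics, which is $\tilde O((1-\sigma_2(W))^{-1/4}\sqrt{TC})$ in our normalization. That bound holds for arbitrary comparators and does not use the optimality of the target. For one agent, Yang et al. [7] obtain regret $O(C)$ from exact gradients of smooth losses whose gradients vanish at the minimizers. They also study lower bounds under noisy gradients, following Besbes et al. [8].

For a *fixed* minimizer, one agent and exact subgradients, low-regret cutting-plane methods [9], [10] led to the optimal $O(\sqrt d)$ bound of Gupta et al. [11], which Sakaue [12] extended to a small-loss bound. Those works use the adaptive protocol adopted here. The expression $T^{1/3}C^{2/3}$ is known as the optimal rate for *curved* losses against arbitrary comparators [13], [14], and decentralized static regret for such losses is treated in [15]. To our knowledge, neither the third term nor a matching upper bound was known for the problem of [1].

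Our algorithm borrows space dilation from Shor [16], the averaged conjugate of a work function from Sellke [17], and Gaussian smoothing from [18]. Its truncation step serves a purpose similar to the revocation in [11]. We also use mini-batches [19], interleaved copies [20], and a form of the constraint reduction in [21]. The new lower bound uses the fact that a bounded martingale can have variation of order $\sqrt h$ in $h$ steps [22].

| Notation | Meaning |
|---|---|
| $[n]$ | The set $\{1,\dots,n\}$ |
| $x(k)$, $\mathbf e_k$ | The $k$-th coordinate of $x$, the $k$-th basis vector |
| $\lVert\cdot\rVert$ | Euclidean norm, or the induced operator norm |
| $\Pi_{\mathcal X}$ | Euclidean projection onto $\mathcal X$ |
| $[x,y]$ | The segment from $x$ to $y$ |
| $c$ | A positive universal constant that may change between lines |

## II. Problem Formulation and Algorithm

### A. Dynamical Model and Optimization Perspective

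Let $\mathcal X$ be a nonempty closed convex subset of the unit ball of $\mathbb R^d$. The target $x_t^\star\in\mathcal X$ obeys
$$x^\star_{t+1}=Ax^\star_t+v_t,\qquad \sum_{t<T}\|v_t\|\le C, \tag{1}$$
where $A$, $T$ and $C\ge1$ are known. The agents are the vertices of a known connected graph. We write $D$ for its diameter, with $D=1$ if $n=1$. Round $t$ proceeds as follows.

1. Each agent $i$ chooses an estimate $x_{i,t}\in\mathcal X$.
2. The adversary, who sees the past and these estimates, chooses $x_t^\star$, local losses $f_{i,t}$, subgradients $\nabla_{i,t}\in\partial f_{i,t}(x_{i,t})$, and the laws of the noises $\xi_{i,t}$.
3. Agent $i$ receives the *report* $\hat\nabla_{i,t}=\nabla_{i,t}+\xi_{i,t}$.
4. Each agent sends one message to each neighbor.

For a deterministic algorithm, the estimates are determined by earlier reports, so seeing them gives the adversary no extra information. With $f_t:=\frac1n\sum_if_{i,t}$, the dynamic regret is
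$$\mathbf{Reg}_T:=\frac1n\sum_{i=1}^n\sum_{t=1}^Tf_t(x_{i,t})-\sum_{t=1}^Tf_t(x^\star_t).$$

### B. Technical Assumptions

**Assumption 1.** Each $f_{i,t}$ is convex and $1$-Lipschitz on $\mathcal X$. The target $x_t^\star$ is a minimizer of $f_t$ on $\mathcal X$, not necessarily the only one.

**Assumption 2.** The dynamics is non-expansive: $\|A\|\le1$.

Let $\mathcal F_t$ contain everything that precedes the reports of round $t$.

**Assumption 3.** The reports satisfy $\|\hat\nabla_{i,t}\|\le1$. Given $\mathcal F_t$, the noises $\xi_{1,t},\dots,\xi_{n,t}$ are independent. For a known $\sigma\in[0,1]$ and all $y\in\mathbb R^d$,
$$\mathbb E\big[\exp\langle y,\xi_{i,t}\rangle\mid\mathcal F_t\big]\le\exp(\sigma^2\|y\|^2/2).$$

By Hoeffding's lemma, unbiased reports of norm at most one always satisfy the last inequality with $\sigma=1$. Other radii and Lipschitz constants follow by scaling.

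The lower bound needs the diameter to reflect typical distances. Call the graph *$\vartheta$-spread*, for $\vartheta\in(0,1]$, if there are sets $\mathcal V_1,\mathcal V_2$ of at least $\vartheta n$ agents each with
$$\max\{1,\operatorname{dist}(\mathcal V_1,\mathcal V_2)\}\ge\vartheta D .$$
Paths, cycles and square grids are $\vartheta$-spread for a constant $\vartheta$. Every graph is $(1/D)$-spread, with $\mathcal V_1=\mathcal V_2=[n]$. Hence complete graphs have $\vartheta=1$, and expanders have $1/\vartheta=O(\log n)$.

Our bounds depend on the disturbance and on the averaged noise over $D$ rounds:
$$\beta:=\min\Big\{1,\frac{DC}{T}\Big\},\qquad s:=\frac{\sigma}{\sqrt{nD}} .$$

### C. Decentralized Tracking via Causal Space Dilation

Divide time into blocks of $\tau=2D$ rounds, and fix a spanning tree of depth at most $D$. Reports are summed along the tree in a pipeline, so the root learns $\hat\nabla_t:=\frac1n\sum_i\hat\nabla_{i,t}$ within $D$ rounds. A broadcast takes at most $D$ more. We run two copies of the procedure below, one on odd blocks and one on even blocks. Each copy then completes its communication before its next block starts.

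Consider one copy. Its blocks $b=1,\dots,m$ start at times $t_b$, where $m=\lceil T/(2\tau)\rceil$. Put $\bar A:=A^{2\tau}$. Before block $b$ the root broadcasts a point $y_b$, with $y_1=0$. In round $t=t_b+j$, for $0\le j<\tau$, all agents play
$$x_t:=\Pi_{\mathcal X}(A^jy_b).$$
Let $\mathbf n_t$ be the unit vector along $A^jy_b-x_t$, or zero if that vector vanishes. The root forms
$$a_j:=\frac{(A^j)^\top(\hat\nabla_t+\mathbf n_t)}{2\tau},\qquad g_b:=\sum_ja_j,\qquad S_j:=\sum_{i<j}a_i+\frac{a_j}2,\qquad N:=\sum_jS_ja_j^\top,$$
with $a_j=0$ in rounds after $T$. We have $\|a_j\|\le1/\tau$, $\|g_b\|\le1$, $\|S_j\|\le1$ and $N+N^\top=g_bg_b^\top$. There are two rules for choosing $y_{b+1}$.

**Gradient rule.** Project $y_b-\sqrt{C/m}\,g_b$ onto the unit ball and apply $\bar A$.

**Dilation rule.** Set
$$K=4\sqrt{\log 3T},\qquad \rho=\max\Big\{8K,\ \frac{s}{\sqrt\beta},\ \Big(\frac{s}{\beta\sqrt d}\Big)^{1/3}\Big\},$$
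$$\lambda=\rho^{-2},\qquad\kappa=\lambda s,\qquad M=\rho(\sqrt d+K),\qquad\Lambda=2T .$$
Let $P\sim\mathcal N(0,\rho^2I)$, which serves only as a variable of integration. The root maintains convex functions $\psi_b$, starting from $\psi_1(p)=\|p\|$, and chooses
$$y_b:=\mathbb E_P\nabla\psi_b(P).$$
After block $b$ it computes
$$Q:=(I+\lambda N)^{-1},\qquad U:=(I-\lambda N)Q,\qquad \tilde g_b:=Q^\top g_b,$$
$$\mathcal K_b:=\{p:\ \|p\|\le M,\ \ |\langle p,\bar AQS_j\rangle|\le K\rho\ \text{ for all }j\}.$$
With $\chi_b(p):=\psi_b(p)-\langle p,y_b\rangle$, the update is
$$\tilde\psi_b(q):=\chi_b(U^\top q-\tilde g_b)+\langle q,\,y_b-\kappa U\tilde g_b\rangle, \tag{2a}$$
$$\psi_{b+1}(p):=\min_{p'\in\mathcal K_b}\big\{\tilde\psi_b(\bar A^\top p')+\Lambda\|p-p'\|\big\}. \tag{2b}$$

The convex conjugate of $\psi_b$ scores candidate positions of the target. Update (2a) adds the observed linear loss to this score, contracts space along $\tilde g_b$, and takes a small gradient step. Update (2b) applies the dynamics and caps the price of a disturbance.

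The matrix $N$ weights each report only by reports that are no later than itself. This matters because the adversary can correlate late subgradients in a block with early noise. The Cayley transform $U$ turns the asymmetry of $N$ into a rotation, which leaves the law of $P$ unchanged.

## III. Theoretical Results

Define
$$\mathtt E_{\rm Net}:=\sqrt d\,\beta,\qquad \mathtt E_{\rm Mix}:=(ds)^{1/3}\beta^{2/3},\qquad \mathtt E_{\rm Stoch}:=s\sqrt{d\beta},$$
$$\Gamma:=\min\big\{\sqrt\beta,\ \ \mathtt E_{\rm Net}+\mathtt E_{\rm Mix}+\mathtt E_{\rm Stoch}\big\}.$$
The algorithm uses the gradient rule if $\Gamma=\sqrt\beta$, and the dilation rule otherwise. The proofs are in the Appendix (Section VI).

**Theorem 1.** *Under Assumptions 1–3, on any connected graph and for any $\delta\in(0,1)$, the algorithm of Section II-C satisfies*
$$\mathbf{Reg}_T\le c\,T\,\Gamma\log(8T/\delta)$$
*with probability at least $1-\delta$.*

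**Theorem 2.** *Let $d\ge3$ and $\sigma\le1/\sqrt d$. Let $\mathcal X$ be the unit ball, let $A$ be orthogonal, and let the graph be $\vartheta$-spread. There is an adversary satisfying (1) and Assumptions 1–3 against which every algorithm has*
$$\mathbb E\,\mathbf{Reg}_T\ge\frac{c\,\vartheta^3\,T\,\Gamma}{\sqrt{\log(ndT)}} .$$
*This includes randomized algorithms with shared randomness and messages of unlimited size.*

Since $\mathbf{Reg}_T\le2T$, Theorem 1 with $\delta=1/(2T)$ also bounds the expected regret. In the setting of Theorem 2 with $1/\vartheta$ polylogarithmic, the minimax regret is therefore $T\Gamma$ up to logarithmic factors, jointly in $T,C,\sigma,n,D$ and $d$. Increasing $\sigma$ only enlarges the class of adversaries. So for fixed $d\ge3$ the conclusion extends to every $\sigma\le1$, and there are three regimes:

| Averaged noise | Minimax regret for $DC\le T$, up to logarithms |
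|---|---|
| $s\le\beta$ | $DC$ |
| $\beta\le s\le\beta^{1/4}$ | $D^{1/2}\sigma^{1/3}n^{-1/6}\,T^{1/3}C^{2/3}$ |
| $s\ge\beta^{1/4}$ | $\sigma\sqrt{TC/n}$ |

Several consequences follow, stated here for fixed $d\ge3$.

▷ *The costs of delay and noise are not additive.* At $s=\sqrt\beta$, both $\mathtt E_{\rm Net}$ and $\mathtt E_{\rm Stoch}$ have order $\beta$, while $\mathtt E_{\rm Mix}$ has order $\beta^{5/6}$. For one agent with $C=1$ and $\sigma=T^{-1/2}$, the additive guess predicts bounded regret. The true rate is $\tilde\Theta(T^{1/6})$.

▷ *The spectral gap.* A Chebyshev argument, as in [23], gives $D\le c\log(2n)/\sqrt{1-\sigma_2(W)}$ for the matrices $W$ of [1]. Thus $T\Gamma\le\sqrt{DTC}$ is never worse than the rates of [1], [6], up to logarithms. It is polynomially better whenever $\beta$ and $s$ are polynomially small.

▷ *Dependent noise.* Theorem 1 uses independence only to bound the averaged noise. Without independence it holds with $s=\sigma/\sqrt D$, by convexity of the exponential. This covers the oracle of [1] in the Euclidean case.

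▷ *Several observations per round.* The conclusion of [1] asks about agents that receive several noisy gradients. If each agent receives $q$ independent reports at its estimate, both theorems hold with $nq$ in place of $n$ in $s$ and in the logarithm. The algorithm averages the reports, and the lower-bound proofs depend only on their number.

The origin of $\mathtt E_{\rm Mix}$ can be described informally. Suppose that the target jumps by $w$ once every $h$ blocks, which the budget allows for $w\approx\beta h$. The adversary discloses the jump gradually, so that its conditional mean makes $h$ steps of size $w/\sqrt h$. The agents pay for each step. To remain valid for the real target, the subgradients must be tilted by about $w$. The noise conceals this tilt if $w\sqrt h\approx s$. The two relations give $w/\sqrt h\approx s^{1/3}\beta^{2/3}$.

The tilt must act along a coordinate in which the agents are far from the target. The main work in Theorem 2 is to ensure that they never learn this coordinate, wherever they place their estimates.

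## IV. Worked Example: Tracking on a Sensor Grid

The experiment in [1] places agents on a square grid. We use the theorems to find the best size for such a network. Take orthogonal dynamics on a ball of fixed dimension $d\ge3$, with $\sigma=C=1$ and $n\le T$. Since $D$ has order $\sqrt n$, the minimax regret is
$$\tilde\Theta\Big(\sqrt n+n^{1/12}T^{1/3}+\sqrt{T/n}\Big).$$
Up to logarithms, additional sensors reduce the regret at the full rate $1/\sqrt n$ until $n=T^{2/7}$, where it equals $T^{5/14}$. Beyond this size the worst-case regret increases. It grows as $n^{1/12}$ until $n=T^{4/5}$, and as $\sqrt n$ afterwards. The additive guess would recommend $n=T^{1/2}$ and promise regret $T^{1/4}$, which no grid in this range achieves.

On a cycle, the same calculation gives the best size $T^{1/5}$ and regret $T^{2/5}$.

## V. Conclusion

We determined, up to logarithmic factors and under the conditions of Theorem 2, the minimax regret of multi-agent tracking against adaptive convex losses. Between the regime limited by communication and the regime limited by noise lies a third, in which the adversary uses the noise to amplify the disturbance.

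Several questions remain. The lower bound $\mathtt E_{\rm Mix}$ uses losses that react to the estimates and to past noise, and we do not know the rate for losses fixed in advance. We have not settled dimensions one and two, or non-Euclidean geometries. Our algorithm needs $C$ and $\sigma$. It also evaluates Gaussian integrals of functions defined by convex programs, and we make no claim about its running time.

## VI. Appendix

We begin with two technical lemmas. The first is standard (see [24] for part (a)), and we include its proof for completeness.

Suppose that martingale differences $Z_j$ satisfy $\mathbb E[e^{\langle y,Z_j\rangle}\mid\text{past}]\le e^{v^2\|y\|^2}$ for all $y$. Let the vectors $y_j$ be predictable and let $\theta>0$. By Ville's inequality, with probability at least $1-e^{-\ell}$,
$$\sum_{j\le i}\langle y_j,Z_j\rangle\le\theta v^2\sum_{j\le i}\|y_j\|^2+\frac\ell\theta\qquad\text{for all }i. \tag{3}$$

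**Lemma 3.** *Let $Z_1,\dots,Z_k\in\mathbb R^d$ be martingale differences with $\mathbb E[e^{\|Z_j\|^2/v^2}\mid\text{past}]\le e$. Then:*

*(a) $\mathbb E[e^{\langle y,Z_j\rangle}\mid\text{past}]\le e^{v^2\|y\|^2}$ for all $y$.*

*(b) For $\ell\ge1$, we have $\|\sum_jZ_j\|^2\le20kv^2\ell$ with probability at least $1-2e^{-\ell}$.*

*Proof.* (a) If $v\|y\|\le1$, use $e^x\le x+e^{x^2}$ and Jensen's inequality. Otherwise use $\langle y,Z_j\rangle\le v^2\|y\|^2/2+\|Z_j\|^2/(2v^2)$.

(b) The partial sums $Y_i$ satisfy $\|Y_i\|^2=\sum_{j\le i}\|Z_j\|^2+2\sum_{j\le i}\langle Y_{j-1},Z_j\rangle$. By Markov's inequality, $\sum_j\|Z_j\|^2\le v^2(k+\ell)$ except with probability $e^{-\ell}$. Apply (3) with $\theta=1/(4kv^2)$ to obtain
$$\max_i\|Y_i\|^2\le v^2(k+\ell)+\tfrac12\max_i\|Y_i\|^2+8kv^2\ell .$$
Rearranging gives the claim. ∎

The second lemma says that contracting a Gaussian pays for shifting it.

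**Lemma 4.** *Let $K\ge1$, $\rho\ge8K$, $\|g\|\le1$, $P\sim\mathcal N(0,\rho^2I)$ and $P'\sim\mathcal N(-g,\rho^2I-2gg^\top)$. If $\chi$ is convex and $L$-Lipschitz with $\mathbb E\nabla\chi(P)=0$, then*
$$\mathbb E\chi(P')\le\mathbb E\chi(P)+Le^{-K^2/2}.$$

*Proof.* Assume $g\ne0$. Put $\epsilon=\|g\|/\rho$ and $\theta=\sqrt{1-2\epsilon^2}$. Let $Z$ be standard normal, with density $\varphi$. Define $F(t)=\mathbb E\chi(\rho tg/\|g\|+P_\perp)$, where $P_\perp$ is the component of $P$ orthogonal to $g$. Then $F$ is convex, $\mathbb EF'(Z)=0$, and the measure $F''$ has mass at most $2\rho L$.

Let $G(k,\theta)=\mathbb E(\theta Z-k)_+$. Write $F$ as an affine function plus $\int[(t-k)_+-(-k)_+]F''(dk)$. This gives
$$\mathbb E\chi(P')-\mathbb E\chi(P)=\mathbb EF(\theta Z-\epsilon)-\mathbb EF(Z)+\epsilon\,\mathbb EF'(Z)=\int H(k)\,F''(dk),$$
where $H(k)=G(k+\epsilon,\theta)-G(k,1)-\epsilon\,\partial_kG(k,1)$.

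We have $\partial_k^2G(k,1)=\varphi(k)$, $\partial_\theta G(k,\theta)=\varphi(k/\theta)$ and $1-\theta\ge\epsilon^2$. Let $k_0$ be the distance from $0$ to $[k,k+\epsilon]$. Adding and subtracting $G(k+\epsilon,1)$ yields
$$H(k)\le\epsilon^2\Big[\tfrac12\varphi(k_0)-\varphi\Big(\frac{k_0+\epsilon}\theta\Big)\Big].$$
If $k_0\le K$, then $\epsilon\le1/(8K)$ gives $(k_0+\epsilon)^2/\theta^2-k_0^2\le1$, so $H(k)\le0$. Otherwise $H(k)\le\epsilon^2\varphi(K)/2$. The integral is therefore at most $\rho L\epsilon^2\varphi(K)\le Le^{-K^2/2}$. ∎

### A. Proof of Theorem 1

If $\beta=1$, then $\Gamma=1$ and the bound $\mathbf{Reg}_T\le2T$ suffices. So assume $DC=\beta T<T$. Then $m\le\min\{T,2T/D\}$ and $\tau\le2T$. Put $\ell=\log(8T/\delta)$ and fix one copy.

**Step 1: Reduction to blocks.** Extend (1) by $v_t=0$ for $t\ge T$. Let $u_b=x^\star_{t_b}$ and $C_b=\sum_{t_b\le t<t_{b+1}}\|v_t\|$. By Assumption 2,
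$$\|u_b\|\le1,\qquad\|u_{b+1}-\bar Au_b\|\le C_b,\qquad\|x^\star_{t_b+j}-A^ju_b\|\le C_b,\qquad\sum_bC_b\le C .$$
For $t=t_b+j$, let $\xi_t=\frac1n\sum_i\xi_{i,t}$ and define
$$r_t=f_t(x_t)-f_t(x_t^\star),\qquad\zeta_t=\frac{\langle\xi_t,x_t-x_t^\star\rangle}{2\tau},\qquad z_j=\langle a_j,y_b-u_b\rangle-\zeta_t .$$
All three are zero after round $T$. By Assumption 1, $r_t\ge0$.

We have $\langle\hat\nabla_t+\mathbf n_t,A^jy_b-x_t\rangle\ge0$, because $\|\hat\nabla_t\|\le1$. The projection gives $\langle\mathbf n_t,x_t-x_t^\star\rangle\ge0$. Since all agents play $x_t$, the vector $\hat\nabla_t-\xi_t$ is a subgradient of $f_t$ at $x_t$. Hence
$$z_j\ge\frac{r_t}{2\tau}-\frac{C_b}\tau. \tag{4}$$
Let $R_b=\frac1{2\tau}\sum_tr_t\ge0$ and $\bar\zeta_b=\sum_t\zeta_t$, with both sums over block $b$. The regret of the copy is $4D\sum_bR_b$.

**Step 2: The noise.** If $\sigma=0$, all the noise terms below vanish. Otherwise let $\sigma_0=\sigma/(\tau\sqrt n)$, so that $\tau\sigma_0^2=s^2/2$. Given $\mathcal F_t$, the variable $\zeta_t$ is sub-Gaussian with parameter $\sigma_0$. By (3), except with probability $e^{-\ell}$,
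$$-\sum_{b\le k}\bar\zeta_b\le s\sqrt{2m\ell}\qquad\text{for all }k\le m. \tag{5}$$
Decompose
$$\sum_jS_j\zeta_{t_b+j}=\nu_b+\omega_b,\qquad\omega_b:=\sum_j\mathbb E[S_j\zeta_{t_b+j}\mid\mathcal F_{t_b+j}].$$
The only part of $S_j$ that is not $\mathcal F_t$-measurable is $(A^j)^\top\xi_t/(4\tau)$. By Cauchy–Schwarz, each term of $\omega_b$ has norm at most $\sigma_0^2/4$. Thus $\|\omega_b\|\le s^2$. Since $|\zeta_t|\le2/\tau$, we also have $\|\nu_b\|\le4$.

The vector $\nu_b$ is a sum of $\tau$ martingale differences, with squared norms at most $2\zeta_t^2+2\sigma_0^2$. Sub-Gaussianity gives $\mathbb E[e^{\zeta_t^2/(4\sigma_0^2)}\mid\mathcal F_t]\le\sqrt2$. So Lemma 3 applies with $v^2=8\sigma_0^2$, and
$$\mathbb E[e^{\langle y,\nu_b\rangle}\mid\mathcal F_{t_b}]\le e^{4s^2\|y\|^2},\qquad\qquad\max_b\|\nu_b\|^2\le80s^2\ell. \tag{6}$$
The second inequality fails with probability at most $2me^{-\ell}$.

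**Step 3: The gradient rule.** With $\eta=\sqrt{C/m}$,
$$\|y_{b+1}-u_{b+1}\|^2\le\|y_b-u_b\|^2-2\eta\langle g_b,y_b-u_b\rangle+\eta^2+4C_b .$$
Summing gives $\sum_b\langle g_b,y_b-u_b\rangle\le3\sqrt{Cm}$. By (4) and (5), $\sum_bR_b\le3\sqrt{Cm}+C+s\sqrt{2m\ell}$. The regret is thus at most $cT\sqrt{\beta\ell}$. The remaining steps concern the dilation rule.

**Step 4: The Gaussian potential.** Since $N+N^\top\succeq0$, the matrix $Q$ exists and $\|Q\|\le1$. Direct calculation gives
$$I-Q=Q-U=\lambda QN,\qquad U^\top U=I-2\lambda\tilde g_b\tilde g_b^\top. \tag{7}$$
In particular, $\|U\|\le1$ and $\|\tilde g_b\|\le1$. By induction, $\psi_b$ is convex and $\Lambda$-Lipschitz. Hence $\chi_b$ is $2\Lambda$-Lipschitz and $\tilde\psi_b$ is $4\Lambda$-Lipschitz.

The vector $P$ has the law of $\bar A^\top P$ plus an independent centered Gaussian. By (7), $U^\top P-\tilde g_b$ has the law of $P'$ in Lemma 4, with $g=\tilde g_b$. Jensen's inequality and that lemma give
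$$\mathbb E_P\tilde\psi_b(\bar A^\top P)\le\mathbb E_P\tilde\psi_b(P)\le\mathbb E_P\psi_b(P)+2\Lambda e^{-K^2/2}.$$
In (2b), choose $p'=P$ if $P\in\mathcal K_b$, and $p'=0$ otherwise. This shows
$$\psi_{b+1}(P)\le\tilde\psi_b(\bar A^\top P)+5\Lambda\|P\|\,\mathbf 1\{P\notin\mathcal K_b\}.$$
Gaussian concentration gives $\Pr(P\notin\mathcal K_b)\le(2\tau+1)e^{-K^2/2}$. By Cauchy–Schwarz, each block therefore increases $\mathbb E_P\psi_b(P)$ by at most $27T^{3/2}\rho\sqrt d\,e^{-K^2/4}$. Since $e^{-K^2/4}=(3T)^{-4}$ and $\mathbb E_P\psi_1(P)\le\rho\sqrt d$,
$$\mathbb E_P\psi_b(P)\le2M\qquad\text{for all }b\le m+1. \tag{8}$$

**Step 5: A displaced target.** We compare with a point that moves along with the noise in the dilation. Define
$$\Delta_1=0,\qquad\Delta_{b+1}=\bar AU(\Delta_b+2\lambda\nu_b-\kappa\tilde g_b), \tag{9}$$
$$\Phi_b=\inf_p\{\psi_b(p)-\langle p,u_b+\Delta_b\rangle\}.$$
Then $\Phi_1=0$, and $\Phi_b\le2M$ by (8). Also $\|\Delta_{b+1}\|\le\|\Delta_b\|+9\lambda$, so $\|u_{b+1}+\Delta_{b+1}\|\le\Lambda$. It follows from (2b) that, for some $p\in\mathcal K_b$ and $q=\bar A^\top p$,
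$$\Phi_{b+1}=\tilde\psi_b(q)-\langle p,u_{b+1}+\Delta_{b+1}\rangle .$$
Write $h=y_b-u_b$. The definitions of $\Phi_b$ and $\Delta_{b+1}$ give
$$\tilde\psi_b(q)\ge\Phi_b+\langle U^\top q-\tilde g_b,\Delta_b-h\rangle+\langle q,y_b-\kappa U\tilde g_b\rangle,$$
$$\langle p,u_{b+1}+\Delta_{b+1}\rangle\le MC_b+\langle q,\,u_b+U(\Delta_b+2\lambda\nu_b-\kappa\tilde g_b)\rangle .$$
Subtracting, and using $I-U=2\lambda QN$, we get
$$\Phi_{b+1}-\Phi_b\ge\langle g_b,Qh\rangle+2\lambda\langle q,QNh-U\nu_b\rangle-\langle\tilde g_b,\Delta_b\rangle-MC_b .$$
Now $\langle g_b,h\rangle=\sum_jz_j+\bar\zeta_b$ and $Nh=\sum_jz_jS_j+\nu_b+\omega_b$. By (7), the first two terms on the right add up to
$$\sum_jc_jz_j+\bar\zeta_b-\lambda\langle g_b,Q(\nu_b+\omega_b)\rangle+2\lambda\langle q,Q\omega_b\rangle+2\lambda^2\langle q,QN\nu_b\rangle,$$
where $c_j=1+\lambda\langle2q-g_b,QS_j\rangle$.

Since $p\in\mathcal K_b$, we have $|\langle q,QS_j\rangle|\le K\rho$. This has two consequences. First, $c_j\in[\frac12,\frac32]$, so (4) and $r_t\ge0$ give $\sum_jc_jz_j\ge\frac12R_b-\frac32C_b$. Second,
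$$|\langle q,QN\nu_b\rangle|\le\sum_jK\rho\,|\langle a_j,\nu_b\rangle|\le K\rho\|\nu_b\| .$$
We conclude that
$$\tfrac12R_b\le\Phi_{b+1}-\Phi_b+2MC_b-\bar\zeta_b+2\lambda\|\nu_b\|+3\lambda Ms^2+\langle\tilde g_b,\Delta_b\rangle. \tag{10}$$

**Step 6: The cost of the displacement.** If $\sigma=0$, then $\Delta_b=0$, and summing (10) gives $\sum_bR_b\le cMC$. Suppose that $\sigma>0$, and let $E=\max_{b\le m+1}\|\Delta_b\|$. By (9),
$$2\kappa\langle\tilde g_b,\Delta_b\rangle\le\|\Delta_b\|^2-\|\Delta_{b+1}\|^2+4\lambda\langle\Delta_b,\nu_b\rangle+2\kappa^2+8\lambda^2\|\nu_b\|^2 .$$
The vector $\Delta_b$ is $\mathcal F_{t_b}$-measurable. By (6), we may apply (3) with $\theta=1/(32\lambda s^2m)$. Except with probability $e^{-\ell}$,
$$4\lambda\sum_{b\le k}\langle\Delta_b,\nu_b\rangle\le\tfrac12E^2+128\kappa^2m\ell\qquad\text{for all }k\le m .$$
Sum (10), and use these two inequalities with (5) and (6). For every $k\le m$,
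$$\frac12\sum_{b\le k}R_b+\frac{\|\Delta_{k+1}\|^2}{2\kappa}\le B+\frac{E^2}{4\kappa},\qquad B:=c\big(MC+\lambda Ms^2m+\lambda sm\ell+s\sqrt{m\ell}\big).$$
Since $R_b\ge0$, maximizing over $k$ gives $E^2/(4\kappa)\le B$. Hence $\sum_bR_b\le4B$. In both cases, the regret of the copy is at most
$$cT\big(M\beta+\lambda Ms^2+\lambda s\ell+s\sqrt{\beta\ell}\big).$$
Finally, $M\le2K\rho\sqrt d$ and $K^2\le16\ell$. The choice of $\rho$ gives
$$M\beta\le c\,\ell\,(\mathtt E_{\rm Net}+\mathtt E_{\rm Mix}+\mathtt E_{\rm Stoch}),\qquad\lambda Ms^2\le2K\,\mathtt E_{\rm Stoch},\qquad\lambda s\le\mathtt E_{\rm Mix}.$$
Over both copies, the failure probability is at most $2(2m+2)e^{-\ell}\le\delta$. ∎

### B. Proof of Theorem 2

The change of coordinates $x\mapsto A^{-t}x$ preserves the ball and all the assumptions, so we take $A=I$. We build one adversary for each term. The first two follow standard patterns [5], [8].

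From now on, blocks have length $\tau=\lceil\vartheta D\rceil\le D$. Put $\beta_0=\vartheta\beta$, so that $T/\tau\le C/\beta_0$. All losses will be nonnegative and will vanish at the target. We use the convention $\operatorname{sign}(0)=1$.

In the first and third constructions, agents outside $\mathcal V_1$ have zero losses and zero reports. Let $\bar x_t$ be the average estimate of the agents in $\mathcal V_2$. A report issued in $\mathcal V_1$ cannot affect these estimates before its block ends. Thus $\bar x_t$ depends only on the algorithm's random seeds and on reports from earlier blocks. By convexity,
$$\mathbf{Reg}_T\ge\frac\vartheta n\sum_t\sum_{i\in\mathcal V_1}f_{i,t}(\bar x_t). \tag{11}$$

**1) The network term.** Let $k=\min\{d,\lfloor1/\beta_0\rfloor\}$ and $w=\beta_0\sqrt k/2$. Every $k$ blocks, draw a new target uniformly from $\{\pm w\}^k\times\{0\}^{d-k}$. Its norm is at most $1/2$, and the total movement is at most $2w\sqrt k\,T/(k\tau)\le C$.

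In the $r$-th of these $k$ blocks, give the agents of $\mathcal V_1$ the loss $|x(r)-x_t^\star(r)|$, with exact reports. The coordinate $x^\star_t(r)$ is independent of $\bar x_t$, so the expected loss at $\bar x_t$ is at least $w$. By (11),
$$\mathbb E\,\mathbf{Reg}_T\ge c\,\vartheta^2T\min\{\sqrt d\,\beta_0,\sqrt{\beta_0}\}. \tag{12}$$
This proves the theorem if $\sigma=0$, so assume $\sigma>0$.

**2) The stochastic term.** Let $H=\lceil2D/\beta\rceil$ and $a=\sigma/(4\sqrt{nH})$. Every $H$ rounds, draw a new target uniformly from $\{\pm1/\sqrt d\}^d$. The total movement is at most $2T/H\le C$.

Give every agent the loss $a\|x-x_t^\star\|_1$, with subgradient coordinates $a\operatorname{sign}(x(r)-x_t^\star(r))$. Report each coordinate independently as $\pm\sigma$, with the correct mean. Assumption 3 holds by Hoeffding's lemma and $\sigma\sqrt d\le1$.

Flip one coordinate of the current target. The Kullback–Leibler divergence between the two laws of all reports so far is at most $nH\cdot4a^2/\sigma^2=1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $\mathbb E|x_{i,t}(r)-x_t^\star(r)|\ge1/(2\sqrt d)$ for all $i,t,r$, and
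$$\mathbb E\,\mathbf{Reg}_T\ge Ta\sqrt d/2\ge c\,T\,\mathtt E_{\rm Stoch}. \tag{13}$$

**3) The mixed term.** Now let $k=\lfloor(d-1)/2\rfloor\ge d/4$, and set
$$h_*=\min\Big\{\Big(\frac s{\beta_0\sqrt k}\Big)^{2/3},\ \frac1{k\beta_0}\Big\},\qquad\ell_0=\sqrt{2\log(160\,ndT)} .$$
We shall prove
$$\mathbb E\,\mathbf{Reg}_T\ge\frac{c\,\vartheta^2T}{\ell_0}\,\beta_0\sqrt{kh_*}=\frac{c\,\vartheta^2T}{\ell_0}\min\big\{(ks)^{1/3}\beta_0^{2/3},\sqrt{\beta_0}\big\}. \tag{14}$$
The largest of (12), (13) and (14) then gives the theorem.

If $h_*<1$, then (12) implies (14). Otherwise put $h=\lfloor h_*\rfloor$, $w=\beta_0h\sqrt k/(2\ell_0)$ and $\sigma_1=\sigma/\ell_0$. These choices give
$$\frac{n\tau h}{\sigma_1^2}\le\frac1{w^2},\qquad\ell_0w\sqrt k\le\frac12,\qquad\frac{T}{kh\tau}\cdot2\ell_0w\sqrt k\le C. \tag{15}$$
We first describe the construction with unbounded Gaussians, and then truncate it.

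*The target.* Draw a uniform bit $J\in\{0,1\}$ once. Group the blocks into *phases* of $h$ blocks, and the phases into *epochs* of $k$ phases. In each epoch, draw fresh independent $Y_1,\dots,Y_k\sim\mathcal N(0,w^2)$ and place the target at
$$x^\star=(J-\tfrac12)\mathbf e_1+\sum_{r=1}^kY_r\,\mathbf e_{2r+J}.$$

*The record.* During phase $r$, the adversary maintains numbers $\mu_0,\mu_1,V$, initialized to $0,0,w^2$. The symbol $Z$ always denotes the current value of $Y_r-\mu_J$. Each $\gamma$ below is a fresh standard normal variable. The adversary generates the following entries, which form the *record*.

- At the start of each block it draws a *signal* $\Omega=Z+w\sqrt h\,\gamma$. It increases $1/V$ by $1/(hw^2)$, and then adds $V\Omega/(hw^2)$ to both $\mu_0$ and $\mu_1$.
- In each round it draws a uniform sign $\varepsilon_t\in\{\pm1\}$, after the estimates are chosen.
- When the reports are issued, it draws the vector with entries $\Omega_{i,t}=(-\varepsilon_t)^JZ+\sigma_1\gamma_{i,t}$, for $i\in\mathcal V_1$. After the round it increases $1/V$ by $|\mathcal V_1|/\sigma_1^2$, and then adds $(-\varepsilon_t)^jV\sum_i\Omega_{i,t}/\sigma_1^2$ to $\mu_j$, for $j=0,1$.

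The record does not depend on the algorithm, and $\mu_0,\mu_1$ are functions of it. The number $V$ is deterministic, and $V\ge w^2/3$ by (15).

**Lemma 5.** *The bit $J$, the signals, the signs and the vectors $(\Omega_{i,t})_{i\in\mathcal V_1}$ are mutually independent. Given $J$ and the record so far, $Y_r\sim\mathcal N(\mu_J,V)$. Each signal shifts $\mu_0$ and $\mu_1$ by the same centered Gaussian, whose standard deviation is at least $w/(3\sqrt h)$.*

*Proof.* The statement about $Y_r$ holds when the phase starts. Whenever it holds, $Z$ has conditional law $\mathcal N(0,V)$, and so does $-Z$. The conditional law of the next entry therefore depends neither on $J$ nor on the earlier entries. The stated updates are Bayes' rule for Gaussian observations, so the statement persists. Induction gives the independence. Finally, a signal is a centered Gaussian with variance at least $hw^2$. The shift thus has variance at least $V^2/(hw^2)\ge w^2/(9h)$. ∎

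*The subgradients.* In round $t$ of phase $r$, use the current $\mu_0,\mu_1$ to define the affine functions
$$\alpha(x)=x(1)+\tfrac12,\qquad o_0(x)=x(2r)-(1-\alpha(x))\mu_0,\qquad o_1(x)=x(2r+1)-\alpha(x)\mu_1 .$$
At the target, $\alpha(x^\star)=J$, $o_J(x^\star)=Z$ and $o_{1-J}(x^\star)=0$.

Fix $i\in\mathcal V_1$, and write $x=x_{i,t}$ and $\alpha=\alpha(x)$. If $\alpha\le0$, the subgradient and the report both equal $-\mathbf e_1/5$. If $\alpha\ge1$, both equal $\mathbf e_1/5$. If $0<\alpha<1$, put
$$o=\alpha\,o_0(x)+\varepsilon_t(1-\alpha)\,o_1(x),\qquad\varsigma=\operatorname{sign}(o),\qquad\pi=\min\Big\{1,\frac{|o|}{\min\{\alpha,1-\alpha\}}\Big\}.$$
Let $\pi'=-\pi$ if $\alpha\le1/2$, and $\pi'=\pi$ otherwise. Define
$$G=\pi'\mathbf e_1+\varsigma\big(\alpha\nabla o_0+\varepsilon_t(1-\alpha)\nabla o_1\big),$$
$$\nabla_{i,t}=\tfrac15\big(G+\varsigma(-\varepsilon_t)^JZ\,\mathbf e_1\big),\qquad\hat\nabla_{i,t}=\tfrac15\big(G+\varsigma\,\Omega_{i,t}\,\mathbf e_1\big).$$
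The report is a function of $x$ and the record, so it carries no information about $J$. For both values of $J$,
$$\alpha\,o_0(x^\star)+\varepsilon_t(1-\alpha)\,o_1(x^\star)=(-\varepsilon_t)^JZ(\alpha-J).$$
The terms containing $Z$ therefore cancel in the inner product with $x-x^\star$, which leaves
$$5\langle\nabla_{i,t},x-x^\star\rangle=|o|+\pi'(\alpha-J)\ge0. \tag{16}$$
Moreover, (16) is at least $\pi$ when $J$ is the endpoint farther from $\alpha$, meaning $J=1$ if $\alpha\le1/2$ and $J=0$ otherwise. The inner product is also nonnegative when $\alpha\notin(0,1)$.

*The losses.* Set
$$f_{i,t}(y)=\max\big\{\langle\nabla_{i,t},y-x^\star\rangle,\ \operatorname{dist}(y,[x^\star,x_{i,t}])\big\}.$$
This function is convex and nonnegative, and it vanishes at $x^\star$. Its affine piece is active at $x_{i,t}$, so $\nabla_{i,t}$ is a subgradient there.

*Truncation.* Let $\mathcal G$ be the event that every $|Y_r|$ is at most $\ell_0w$, every $|\mu_j|$ used in a round is at most $\ell_0w$, and every $|\gamma_{i,t}|$ is at most $\ell_0$.

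By Lemma 5, the law of $\mu_j$ does not depend on $J$. Given $J=j$, it is a conditional mean of $Y_r$, so it is sub-Gaussian with parameter $w$. A union bound over at most $4ndT$ variables gives $\Pr(\mathcal G^c)\le1/16$.

The actual adversary replaces $\gamma_{i,t}$ by $\gamma_{i,t}\mathbf 1\{|\gamma_{i,t}|\le\ell_0\}$ in the report. It checks the other bounds of $\mathcal G$ before using the variables concerned. Once any bound fails, it freezes the target (at the origin if none has been placed) and uses zero losses in all remaining rounds.

By (15), the target stays in the ball and moves by at most $C$ in total. Before any failure, $\|G\|\le5/2$ and $|Z|\le1$, so subgradients and reports have norm at most one. The noises are conditionally independent, symmetrically truncated Gaussians, and are sub-Gaussian with parameter $\sigma$. Assumptions 1–3 therefore hold. On $\mathcal G$, the actual and untruncated runs coincide.

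**Lemma 6.** *Let $\eta=\min\{1,|o_0(\bar x_t)+o_1(\bar x_t)|\}$. There is a pair $(j,\varepsilon)$, determined by $x_{i,t}$, $\bar x_t$, $\mu_0$ and $\mu_1$, such that $f_{i,t}(\bar x_t)\ge\eta/200$ on the event $\mathcal G\cap\{(J,\varepsilon_t)=(j,\varepsilon)\}$.*

*Proof.* Write $\bar x=\bar x_t$. Where $\varepsilon$ is not specified, take $\varepsilon=1$.

Suppose that $\alpha\le0$. If $\alpha(\bar x)\le1/2$, take $j=1$, and the affine piece at $\bar x$ is at least $1/10$. Otherwise take $j=0$, and the distance piece is at least $1/2$. The case $\alpha\ge1$ is symmetric.

Suppose next that $0<\alpha<1$ and $\|\bar x-x\|\le\eta/20$. On $\mathcal G$ the function $o_0+o_1$ is $2$-Lipschitz, so $|o_0(x)|+|o_1(x)|\ge0.9\eta$. Choose $\varepsilon$ so that the two terms of $o$ have the same sign. Then $\pi\ge0.9\eta$. Let $j$ be the endpoint farther from $\alpha$. By (16), the affine piece at $\bar x$ is at least $\pi/5-\eta/20\ge\eta/10$.

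Finally, suppose that $0<\alpha<1$ and $\|\bar x-x\|>\eta/20$. For $j=0,1$, consider the union of the segments $[u,x]$ with $\|u\|\le1$ and $\alpha(u)=j$. Let $p_j$ be a point of this union nearest to $\bar x$, and let $\delta_j=\|p_j-\bar x\|$. Then
$$\alpha(p_0)\le\alpha\le\alpha(p_1)\le\alpha(p_0)+\delta_0+\delta_1 .$$
If $\alpha\le1/2$, the function $\alpha(\cdot)$ increases by at least $1/2$ along the segment containing $p_1$, whose length is at most $2$. Hence $\|p_1-x\|\le4(\delta_0+\delta_1)$. If $\alpha>1/2$, the same bound holds for $p_0$. In either case $\|\bar x-x\|\le5(\delta_0+\delta_1)$, so $\delta_j\ge\eta/200$ for some $j$. When $J=j$, the distance piece is at least $\delta_j$. ∎

*The regret.* Consider the untruncated run, extending the algorithm arbitrarily to reports of norm above one. Fix $t$ and $i\in\mathcal V_1$. The point $\bar x_t$ is a function of the seeds and of the record before the signal of the current block.

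The coefficients of $\mu_0$ and $\mu_1$ in $o_0+o_1$ add up to $-1$. Hence $o_0(\bar x_t)+o_1(\bar x_t)$ equals minus the shift caused by this signal, plus a function of the seeds and the other entries. By Lemma 5, these two parts are independent. A Gaussian gives probability less than $1/2$ to any interval whose length is at most its standard deviation. Therefore
$$\Pr\big(\eta\ge w/(6\sqrt h)\big)\ge1/2 .$$

This event and the pair of Lemma 6 are determined by the seeds and the entries that precede $\varepsilon_t$. By Lemma 5, $(J,\varepsilon_t)$ is uniform and independent of these. In the actual run, we thus have $f_{i,t}(\bar x_t)\ge w/(1200\sqrt h)$ with probability at least $\frac18-\frac1{16}$.

The losses are nonnegative, so (11) gives
$$\mathbb E\,\mathbf{Reg}_T\ge c\,\vartheta^2T\frac w{\sqrt h}=\frac{c\,\vartheta^2T\beta_0\sqrt{kh}}{2\ell_0}.$$
Since $h\ge h_*/2$, this proves (14) and completes the proof. ∎
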